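# Online Isotonic Regression and Classification on Stationary Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of data that sit on the lattice $\mathbb Z^D$ and are revealed in a deterministic order, outward from a starting point. We assume stationarity and nothing else: no shuffling, mixing or ergodicity. On the line this model forces linear regret even for thresholds. We show that in every dimension $D\ge2$, any vanishing bound on the excess leave-one-out loss yields sublinear regret. Without noise, the minimax regret of isotonic regression, and of every VC class of infinite Littlestone dimension, is $\Theta(T^{(2-2^{1-D})/D})$. With noise, it is $\tilde\Theta(T^{3/4})$ in the plane and $\tilde\Theta(T^{7/12})$ in space, and classification recovers the i.i.d. rate $\tilde O(\sqrt T)$ exactly when $D\ge4$.

## 1 Introduction

In *online isotonic regression*, a learner receives real instances one at a time, predicts their labels, and competes under squared loss with the non-decreasing functions. An adversary who controls the instances can force linear regret by bisection [17]. The same happens for every binary class of infinite Littlestone dimension [20]. Kotłowski, Koolen and Malek [18] showed that this obstacle disappears if the data are shuffled uniformly. The regret is then at most a sum of excess leave-one-out losses, which gives the rate $\tilde O(T^{1/3})$.

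Their argument rests on a symmetry, exchangeability. Time series, images and field surveys lack this symmetry, and they are seldom collected in random order. The symmetry usually assumed for such data is *stationarity*, and finite-sample theory supplements it with a quantitative assumption of weak dependence. For time series some supplement is unavoidable, because the bisection sequence becomes stationary when it is repeated periodically and started at a random phase. We therefore ask: *Can stationarity alone ever replace the random permutation?*

**Our contributions** It can, as soon as the data are indexed by two or more coordinates and the explored region has a curved boundary. Let
$$\theta_D:=\frac{2-2^{1-D}}{D}.$$
We obtain the following minimax rates over all stationary fields. "Classification" refers to any fixed class of finite VC dimension and infinite Littlestone dimension, such as thresholds or halfspaces. The first row is tight up to constants, and the other rates are tight up to a logarithm.

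| | $D=1$ | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|---|
| Either problem, no noise | $T$ | $T^{3/4}$ | $T^{7/12}$ | $T^{\theta_D}$ |
| Classification with noise | $T$ | $T^{3/4}$ | $T^{7/12}$ | $T^{1/2}$ |
| Isotonic regression with noise | $T$ | $T^{3/4}$ | $T^{7/12}$ | bounds in Corollary 4.2 |

These rates cannot come from a law of large numbers, since stationary averages may converge arbitrarily slowly. Nor can they be proved round by round, since each single round is unpredictable under some stationary law. Instead we group the rounds into *layers*, so that the rounds of one layer jointly simulate one leave-one-out experiment (Section 2). Section 3 determines the least number of layers up to a constant, and thereby converts any leave-one-out bound, for any class and loss, into a regret bound. Section 4 combines layers at all scales to handle noise.

**Related work** The adversarial lower bound can be avoided by assuming a fixed design [17], a uniformly random order [18, 5], i.i.d. instances [19, 23], or smoothed instances [12]. Non-uniform random orders are studied in [15, 16]. Rates for dependent data are available under mixing or Dobrushin conditions [24, 2, 8]. Without such conditions there are asymptotic results with no uniform rate [1, 13], and results on competing with finitely many scanning and prediction schemes [7]. Learnability under *all* processes coincides with adversarial online learnability [9]. We know of no earlier sublinear regret bound, uniform over stationary laws, for a class of infinite Littlestone dimension in a deterministic order.

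We borrow several tools. Using midpoints of lattice points on spheres goes back to Behrend [4], and a close relative of our layers appears in the induced matchings of [3]. Our partition adapts the resonant blocks of Nekhoroshev [21] and Pöschel [22] from Hamiltonian dynamics. Section 4 uses epochs as in [19], online chaining as in [11], and the Prod algorithm [6].

## 2 Problem Setup

Each *site* $v\in\mathbb Z^D$ carries a labeled instance $Z_v=(x_v,y_v)$. The field is *stationary*: for each $u\in\mathbb Z^D$, the family $(Z_{v+u})_v$ has the same law as $(Z_v)_v$. This law is unknown and otherwise arbitrary. For example, an adversary may fill a large periodic array with data, and only the starting position is random.

The order is given by a differentiable function $\varphi:\mathbb R^D\to\mathbb R$ with minimum $0$ that satisfies, for some $\kappa\ge1$,
$$|e|^2\le\varphi(v+e)-\varphi(v)-\langle\nabla\varphi(v),e\rangle\le\kappa|e|^2\qquad\text{for all }v,e\in\mathbb R^D.\tag{1}$$
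The sites $v_1,v_2,\dots$ are listed by non-decreasing $\varphi$, with ties broken in any fixed way. The basic example is the squared distance from a point. Dilations of any smooth convex body of positive curvature are also covered. Implied constants depend only on $D$ and $\kappa$ unless stated otherwise. Applying (1) at the minimizer of $\varphi$ gives
$$\Lambda:=\max\{1,\varphi(v_T)\}=\Theta(T^{2/D}).$$

The learner knows the order and the horizon $T\ge2$. In round $t$ it sees $x_{v_t}$, predicts $\widehat y_t$, and then sees $y_{v_t}$. For a bounded loss $\ell$ and a class $\mathcal F$, its *regret* is
$$R_T:=\mathbb E\sum_{t=1}^T\ell(\widehat y_t,y_{v_t})-T\ell^*,\qquad \ell^*:=\inf_{f\in\mathcal F}\mathbb E\,\ell(f(x_0),y_0).$$
Thus the comparator is the best function for the field, and is not chosen in hindsight on the visited sites. The two notions agree when the field is *noise-free*, meaning that $y_v=f(x_v)$ for some $f\in\mathcal F$.

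In isotonic regression, $\mathcal F$ consists of the non-decreasing maps $\mathbb R\to[0,1]$, the labels lie in $[0,1]$, and $\ell$ is the squared loss. In classification, functions and labels are binary and $\ell(\widehat y,y)=|\widehat y-y|$, the error probability of a randomized guess. We make the usual measurability assumptions.

### 2.1 Layers and Leave-One-Out Loss

Consider a rule $\widehat y(x;S)$ that predicts at $x$ from a finite multiset $S$ of labeled instances. We say that it has *leave-one-out bound* $\Psi$ if
$$\sum_{i=1}^n\ell\big(\widehat y(x_i;S_{-i}),y_i\big)-\inf_{f\in\mathcal F}\sum_{i=1}^n\ell(f(x_i),y_i)\le\Psi(n)\tag{2}$$
for every data set $S$ of size $n\le T$. Here $S_{-i}$ omits the $i$-th example, and $\Psi$ is non-negative and concave on $[0,\infty)$. The left side is $n\cdot\ell oo_n$ in the notation of [18]. For noise-free fields we need (2) only on noise-free data sets. We use three known bounds:

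- For noise-free isotonic regression, interpolation has $\Psi=1/2$ [18, Proposition 2.2].
- For general isotonic regression, some rule has $\Psi(n)=O(n^{1/3}\log^{2/3}T)$. This is [18, Theorem 3.1] applied to the algorithm of [17].
- For noise-free classification with VC dimension $d$, the one-inclusion rule makes binary predictions and has $\Psi=d$ [14].

Call a finite set $C$ of sites a *layer* if, for all distinct $v,w\in C$, the midpoint $(v+w)/2$ is a site and is revealed before both. At $v\in C$, the *midpoint learner* predicts
$$\widehat y\Big(x_v;\ \big\{Z_{(v+w)/2}:w\in C\setminus\{v\}\big\}\Big).$$

**Lemma 2.1.** *On any stationary field, the total expected loss of the midpoint learner on a layer $C$ is at most $|C|\ell^*+\Psi(|C|)$. If $\{v_1,\dots,v_T\}$ is partitioned into at most $N$ layers, then $R_T\le N\Psi(T/N)$.*

*Proof.* Fix $w_0\in C$ and let $a_w=(w+w_0)/2$ for $w\in C$. For $v\in C$, translation by the lattice vector $(v-w_0)/2$ sends each $a_w$ to $(v+w)/2$. In particular it sends $a_v$ to $v$. By stationarity, the expected loss at $v$ equals the expected loss of predicting the label at $a_v$ from $\{Z_{a_w}:w\ne v\}$.

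Summing over $v\in C$ gives the expected leave-one-out loss on the single data set $\{Z_{a_w}:w\in C\}$. By (2), this is at most $|C|\ell^*+\Psi(|C|)$. The second claim follows from Jensen's inequality, after adding empty layers if necessary. $\square$

### 2.2 Spheres

As a first example, take $\varphi(v)=|v|^2$, and group the sites by the integer $|v|^2$ and by the parities of their coordinates. The midpoint of a chord lies inside its sphere, so each group is a layer. There are at most $2^D(\Lambda+1)=O(T^{2/D})$ groups, which already gives sublinear regret for $D\ge3$. This count is useless in the plane, and we will see that it is not optimal in any dimension.

### 2.3 Lower Bound

Fix a translation-invariant total order $\prec$ on $\mathbb Z^D$. Call $v_t$ a *record* if $v_s\prec v_t$ for all $s<t$. The next lemma holds for any enumeration of the sites.

**Lemma 2.2.** *Suppose $\mathcal F$ contains a binary class of infinite Littlestone dimension, as the isotonic functions do. For every learner there is a noise-free stationary field on which its regret, under squared or absolute loss, is at least $1/8$ of the number of records among $v_1,\dots,v_T$.*

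*Proof.* Take a shattered binary tree of depth $m^D$ and follow a uniformly random path from its root. Write the resulting instances and labels on the cube $\{0,\dots,m-1\}^D$ in the order $\prec$. Extend periodically, and shift by an independent uniform vector from the cube. For each fixed path the field is stationary and noise-free.

For large $m$, with probability at least $1/2$ all $T$ sites fall in one copy of the cube. Condition on such a shift. At a record, everything the learner has seen is determined by earlier labels on the path. The current label is an independent fair coin, so the expected loss is at least $1/4$. Some fixed path is at least as costly as the average. $\square$

In a raster scan of a box, every site is a lexicographic record, so the regret is linear in every dimension. Some condition such as (1) is therefore needed. Even under (1), each given site $v_t$ is a record for the order that compares $\langle\nabla\varphi(v_t),\cdot\rangle$ and breaks ties lexicographically. This is why no individual round admits a vanishing bound.

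**Theorem 2.3.** *Under (1) and the hypothesis of Lemma 2.2, the minimax regret is $\Omega(T^{\theta_D})$, even for noise-free fields.*

*Proof.* Let $r_j(\lambda)$ be the least possible number of lexicographic records among sites with $\varphi<\lambda$. The minimum is over all $\varphi$ on $\mathbb R^j$ with minimum $0$ satisfying (1), and over all ways to break ties. We have $r_0(\lambda)=1$ for $\lambda>0$.

For $j\ge1$, let $\mu(k)$ be the minimum of $\varphi$ on the real hyperplane with first coordinate $k$. The function $\mu$ is convex, vanishes at some $k_0$, and satisfies $(k-k_0)^2\le\mu(k)\le\kappa(k-k_0)^2$. Put $s=\frac14\sqrt{\lambda/\kappa}$ and assume $s\ge1$. At least $s$ integers $k$ satisfy $s\le k-k_0\le3s$. For each of them,
$$\mu(k+1)-\mu(k)\ge\frac{\mu(k)}{k-k_0}\ge s,\qquad \mu(k+1)\le\kappa(4s)^2=\lambda .$$
Hence a site of slice $k$ with $\varphi-\mu(k)<s$ has $\varphi<\lambda$ and precedes all sites of higher slices. If it is a record within its slice, it is a record overall.

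The restriction of $\varphi-\mu(k)$ to the slice again satisfies (1). Therefore $r_j(\lambda)\ge s\,r_{j-1}(s)$, and induction gives $r_j(\lambda)=\Omega(\lambda^{1-2^{-j}})$ for large $\lambda$. Take $j=D$ and $\lambda=\varphi(v_T)$, and apply Lemma 2.2. $\square$

## 3 Partitioning the Lattice into Layers

We now match the number of records by a number of layers. The midpoints will also precede their endpoints by a definite gap, which Section 4 needs.

**Theorem 3.1.** *Let $\lambda\ge1$ and $g=\lambda^{2^{-D}}$. The sites with $\varphi\le\lambda$ can be partitioned into $O(\lambda/g)$ layers, such that any distinct $v,w$ in one layer satisfy*
$$\varphi\Big(\frac{v+w}2\Big)\le\min\{\varphi(v),\varphi(w)\}-g.\tag{3}$$

Subsets of layers are layers, and $\Lambda^{1-2^{-D}}=\Theta(T^{\theta_D})$. Lemma 2.1 thus gives our main reduction.

**Theorem 3.2.** *For any class, any bounded loss, and any rule with leave-one-out bound $\Psi$, the midpoint learner satisfies on every stationary field*
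$$R_T\le N\,\Psi(T/N),\qquad\text{where }N=\Theta(T^{\theta_D}).$$

If the worst-case excess leave-one-out loss tends to zero, then for each $\varepsilon>0$ we may take $\Psi(n)=\varepsilon n+c_\varepsilon$. Every such problem therefore has regret $o(T)$ when $D\ge2$, uniformly over stationary fields. Combining the theorem with Theorem 2.3 settles the noise-free case.

**Corollary 3.3.** *On noise-free stationary fields, the minimax regret of isotonic regression is $\Theta(T^{\theta_D})$. For a binary class of VC dimension $d$ and infinite Littlestone dimension, it lies between $\Omega(T^{\theta_D})$ and $O(dT^{\theta_D})$.*

The remaining binary classes are understood. Finite Littlestone dimension gives a bounded number of mistakes [20], and infinite VC dimension forces linear regret even on i.i.d. data.

### 3.1 Resonant subspaces

We turn to the proof of Theorem 3.1. Fix $g\ge1$, and say that distinct sites $v,w$ *clash* if
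$$|v-w|^2<2|\varphi(v)-\varphi(w)|+4g.$$
Applying (1) at the midpoint gives $\varphi(\frac{v+w}2)\le\frac12(\varphi(v)+\varphi(w))-\frac14|v-w|^2$. So sites that do not clash satisfy (3). A coloring is *proper* if clashing sites get different colors.

We would like to color $v$ by $\lfloor\varphi(v)/g\rfloor$. This fails where short lattice vectors are almost tangent to the level set of $\varphi$. We will collect those directions into a subspace and color along it by induction on the dimension.

For a linear subspace $E$ with orthogonal projection $P_E$, define
$$\delta_E(v)=\varphi(v)-\min_{v+E}\varphi,\qquad G_E(v)=g+|P_E\nabla\varphi(v)|^2 .$$
Minimizing the two quadratic bounds in (1) over $e\in E$ gives
$$g+4\delta_E(v)\le G_E(v)\le g+4\kappa\,\delta_E(v).\tag{4}$$

Let $L\subseteq\mathbb Z^D$ be a lattice of any rank. A subspace $E$ is *rational* if it is spanned by vectors of $L$. Write $d_L(E)$ for the covolume of $L\cap E$ in $E$, with $d_L(\{0\})=1$. Its square is an integer Gram determinant, so $d_L(E)\ge1$. We use the standard inequality
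$$d_L(E+F)\,d_L(E\cap F)\le d_L(E)\,d_L(F)\tag{5}$$
for rational $E,F$ [10, Lemma 5.6]. It holds for covolumes computed in any inner product.

Set $K=300\kappa^2$, $\Gamma_0=g$ and $\Gamma_{i+1}=K\Gamma_i^2$, so that $\Gamma_i=K^{2^i-1}g^{2^i}$. The *budget* of a rational subspace is
$$B_L(E)=\Gamma_{\dim E}\,/\,d_L(E)^2.$$
We call $E$ *resonant at $v$* if $G_E(v)\le B_L(E)$. The subspace $\{0\}$ has budget $g$ and is resonant everywhere. If neither of $E,F$ contains the other, then $\dim(E+F)$ exceeds both dimensions, and (5) gives
$$B_L(E+F)\ge K\,B_L(E)\,B_L(F).\tag{6}$$

### 3.2 The coloring

**Lemma 3.4.** *There are constants $c_j$, depending only on $j$ and $\kappa$, with the following property. Let $L\subseteq\mathbb Z^D$ have rank $j$ and span $U$, and suppose all its budgets are at most $B$. Then for every $a\in\mathbb Z^D$, the set $\{v\in a+L:G_U(v)\le B\}$ has a proper coloring with at most $c_jB/g$ colors.*

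*Proof.* The hypothesis includes $B\ge g$, so $c_0=1$ works. Let $j\ge1$ and $c=\max_{i<j}c_i$.

*Step 1: the sites at which $U$ is not resonant need at most $2jcB/g$ colors.* For such a site $v$, choose a resonant subspace $E_v$ of largest budget. The maximum is attained because squared covolumes are integers. We have $\dim E_v<j$ and $B_L(E_v)\ge g$.

No rational subspace $F\subseteq E_v$ has a larger budget, since $G_F\le G_{E_v}$ would make it resonant too. So, writing $E=E_v$, the induction hypothesis applies to the *block*
$$\{u\in v+(L\cap E):\ G_E(u)\le B_L(E)\}.$$
This block contains $v$ and depends only on the affine space $v+E$. For each such affine space, fix one proper coloring of its block by integers between $0$ and $cB_L(E)/g-1$. Let $\chi(v)$ be the color of $v$ in the block of $v+E_v$.

Put $\varphi_0=\min_{a+U}\varphi$ and $b(v)=\min_{v+E_v}\varphi-\varphi_0$. Give $v$ the color
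$$\big(\dim E_v,\ k(v)\big),\qquad k(v)=\lfloor c\,b(v)/g\rfloor+\chi(v).$$
By (4), $0\le b(v)\le\delta_U(v)\le B/4$. So at most $2jcB/g$ colors are used. Moreover $\varphi(v)-\varphi_0=b(v)+\delta_{E_v}(v)$ with $\delta_{E_v}(v)\le B_L(E_v)/4$, and hence
$$-B_L(E_v)\le\varphi(v)-\varphi_0-\frac gc\,k(v)\le2B_L(E_v).\tag{7}$$

Suppose that $v$ and $w$ have the same color and clash. Write $E=E_v$, $F=E_w$, $i=\dim E=\dim F$ and $e=w-v$. By symmetry, assume $\Delta:=B_L(E)\ge B_L(F)$. From (7), the definition of a clash, and (1), we obtain in turn
$$|\varphi(v)-\varphi(w)|\le3\Delta,\qquad |e|^2\le10\Delta,\qquad |\langle\nabla\varphi(v),e\rangle|\le13\kappa\Delta .$$

We first show that $e\in E$. Otherwise let $E'=E+\mathbb Re$, $e_\perp=e-P_Ee$ and $s=|e_\perp|>0$. Since $d_L(E')\le s\,d_L(E)$ and $\Gamma_i\ge\Delta$,
$$B_L(E')\ge K\Gamma_i\Delta/s^2\ge K\Delta^2/s^2>\Delta.$$
Resonance of $E$ gives $|P_E\nabla\varphi(v)|\le\sqrt\Delta$. Therefore $|\langle\nabla\varphi(v),e_\perp\rangle|\le13\kappa\Delta+\sqrt{10}\,\Delta\le17\kappa\Delta$, and
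$$s^2G_{E'}(v)=s^2G_E(v)+\langle\nabla\varphi(v),e_\perp\rangle^2\le10\Delta^2+289\kappa^2\Delta^2\le K\Delta^2.$$
So $E'$ is resonant at $v$ and has a larger budget than $E$, a contradiction.

Next we show that $F=E$. As $w+E=v+E$, we have $\delta_E(w)\le\Delta/4+3\Delta$. Then (4) gives $G_E(w)\le14\kappa\Delta$. Consider the inner product with quadratic form $u\mapsto|u|^2+\langle\nabla\varphi(w),u\rangle^2/g$. In it, a rational subspace $W$ has squared covolume $d_L(W)^2G_W(w)/g\ge1$. Inequality (5) for this inner product, together with $g\ge1$, yields
$$d_L(E+F)^2\,G_{E+F}(w)\le d_L(E)^2G_E(w)\cdot d_L(F)^2G_F(w)\le14\kappa\,\Gamma_i^2\le\Gamma_{i+1}.$$
If $F\neq E$, then $\dim(E+F)\ge i+1$, so $E+F$ is resonant at $w$. By (6) its budget exceeds that of $F$, again a contradiction.

Thus $v$ and $w$ use the same block, and $b(v)=b(w)$. Their colors agree, so $\chi(v)=\chi(w)$. This is impossible, because the coloring of the block is proper.

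*Step 2: passing to a sublattice.* The nonzero rational subspaces with budget above $B/4$ form a chain under inclusion. Indeed, by (6), two incomparable ones would have a sum of budget above $KB^2/16>B$.

Choose a primitive vector of $L$ in the smallest member of this chain, or any primitive vector if the chain is empty. Extend it to a basis of $L$, and then double it. The new basis generates a sublattice $L'$ of index two. Every member of the chain has its covolume doubled, and no covolume decreases. Hence
$$B_{L'}(E)\le B/4\qquad\text{for every nonzero rational }E.$$

Treat the two cosets of $L'$ in $a+L$ separately, with fresh colors for each part below. Where $B/4<G_U(v)\le B$, the space $U$ is not resonant for $L'$. Step 1 colors these sites with $2jcB/g$ colors per coset. Sites with $G_U(v)\le B/4$ exist only if $B/4\ge g$. In that case $(L',B/4)$ satisfies the hypothesis of the lemma, and we repeat Step 2 on them.

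Each repetition doubles the number of cosets and divides $B$ by four, so the process ends. The total number of colors is at most
$$\sum_{r\ge0}2^{r+1}\cdot\frac{2jc\,4^{-r}B}{g}=\frac{8jcB}{g}.\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemma 3.4 with $L=\mathbb Z^D$ and $B=\Gamma_D=K^{2^D-1}\lambda$. All budgets are at most $B$. By (4), every site with $\varphi\le\lambda$ has $G_{\mathbb R^D}\le5\kappa\lambda\le B$. We get a proper coloring of these sites with $O(\lambda/g)$ colors. Splitting each color class by the $2^D$ parity patterns makes all midpoints integral. $\square$

## 4 Noisy Labels

With noise, Theorem 3.2 pays for estimation separately on every layer. We can avoid this cost by using the layers only to guess how a *hypothesis* labels new instances, and then fitting the observed labels with an adversarial algorithm.

**Theorem 4.1.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, and let $\mathcal F$ consist of mixtures of members of $\mathcal H$. Let $\ell$ be convex and 1-Lipschitz in the prediction on $[0,1]$. There is a learner that satisfies, on every stationary field,*
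$$R_T=O\Big(d\,T^{\theta_D}\log T+d\sqrt{T\log T}\Big).$$

*Proof.* Let $q$ range over $1,2,4,\dots,Q$, where $Q$ is the largest power of two with $Q^2\le\Lambda$. Put $S_q=(\Lambda/q^2)^{1-2^{-D}}\ge1$.

*Layers at scale $q$.* For each $a\in\{0,\dots,q-1\}^D$, the function $u\mapsto\varphi(a+qu)/q^2$ satisfies (1). Apply Theorem 3.1 to it with $\lambda=\Lambda/q^2$. Altogether this partitions the first $T$ sites into $O(q^DS_q)$ layers, on which (3) holds with gap $\Lambda/S_q$.

Define the *$q$-epoch* of $v$ as $\lfloor S_q\varphi(v)/\Lambda\rfloor$. There are at most $2S_q$ epochs, and each is an interval of rounds. Because of the gap, all training sites for $v$ at scale $q$ lie in earlier $q$-epochs.

*Experts.* For $h\in\mathcal H$, let $p_q^h(t)\in\{0,1\}$ be the prediction of the midpoint learner at scale $q$, using the one-inclusion rule with training labels supplied by $h$. The field $(x_v,h(x_v))_v$ is stationary and noise-free. Lemma 2.1 gives
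$$\mathbb E\sum_t\big|p_q^h(t)-h(x_{v_t})\big|=O(dq^DS_q).\tag{8}$$
Set $p_{2Q}^h=0$, which makes at most $T=O(Q^D)$ errors. The differences $u_q^h=p_q^h-p_{2q}^h$ take values in $\{-1,0,1\}$ and satisfy
$$\sum_q u_q^h=p_1^h,\qquad \mathbb E\sum_t u_q^h(t)^2=O(dq^DS_q).\tag{9}$$

Cut time at the starts of all $q$-epochs and, if $q<Q$, of all $2q$-epochs. This produces at most $4S_q$ *periods*. During a period, $u_q^h$ depends on $h$ only through its values on the instances seen before that period. By Sauer's lemma there are at most $(T+1)^d$ such patterns. We treat each pattern as an expert.

*The algorithm.* At each scale we run Prod [6] with a rate $\eta_q\le1/2$, and reset all weights to one at the start of each period. In round $t$, scale $q$ outputs the weighted mean $\bar u_q(t)$ of its experts. The learner forms $P_t=\sum_q\bar u_q(t)$ and predicts its clipping to $[0,1]$.

After seeing the label, it takes a subgradient $z_t\in[-1,1]$ at $P_t$ of the convex function
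$$p\mapsto\ell(\operatorname{clip}(p),y_{v_t})+\operatorname{dist}(p,[0,1]).$$
An expert at scale $q$ that proposed $u$ has its weight multiplied by $1-\eta_qz_tu$.

*Analysis.* The total weight at scale $q$ is multiplied by $1-\eta_qz_t\bar u_q(t)$ in round $t$. Compare it with the weight of the pattern of $h$, using $\xi-\xi^2\le\ln(1+\xi)\le\xi$ for $|\xi|\le1/2$. Summing over the periods gives, for every realization,
$$\sum_tz_t\big(\bar u_q(t)-u_q^h(t)\big)\le\frac{4S_q\,d\ln(T+1)}{\eta_q}+\eta_q\sum_tu_q^h(t)^2 .$$
Choose $\eta_q=\min\{1/2,\sqrt{q^{-D}\ln(T+1)}\}$. Summing over the scales and using (8) and (9), we find for each fixed $h$ that
$$\mathbb E\sum_tz_t\big(P_t-h(x_{v_t})\big)=O\Big(d\sum_qS_q\big(\log T+q^{D/2}\sqrt{\log T}\big)\Big).\tag{10}$$
The left side is affine in $h$, so the same upper bound holds for every mixture $f\in\mathcal F$. By convexity,
$$\ell(\widehat y_t,y_{v_t})-\ell(f(x_{v_t}),y_{v_t})\le z_t\big(P_t-f(x_{v_t})\big).$$
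Hence the right side of (10) bounds $R_T$.

Finally, $\sum_qS_q=O(S_1)=O(T^{\theta_D})$. The terms $S_qq^{D/2}$ form a geometric sequence with ratio $2^{D/2-2+2^{1-D}}$. This ratio is below one for $D\le3$ and above one for $D\ge4$. Their sum is therefore $O(S_1+S_QQ^{D/2})=O(T^{\theta_D}+\sqrt T)$. $\square$

**Corollary 4.2.** *Over all stationary fields, the following hold.*

1. *For a fixed binary class of finite VC dimension and infinite Littlestone dimension, the minimax regret is $\tilde\Theta(T^{\max\{\theta_D,1/2\}})$, with constants depending on the class.*
2. *For isotonic regression with $D\le3$, the minimax regret is $\tilde\Theta(T^{\theta_D})$.*
3. *For isotonic regression with $D\ge4$, it is $\Omega(T^{\max\{\theta_D,1/3\}})$ and $\tilde O(T^{\min\{1/2,\ (1+2\theta_D)/3\}})$.*

*Proof.* We have $\theta_D>1/2$ exactly when $D\le3$. An isotonic function equals $\int_0^1\mathbf 1[f(\cdot)>s]\,ds$, which is a mixture of thresholds, and half the squared loss is 1-Lipschitz on $[0,1]$. So Theorem 4.1 applies to both problems. The exponent $(1+2\theta_D)/3$ comes from Theorem 3.2 with $\Psi(n)=O(n^{1/3}\log^{2/3}T)$.

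For the lower bounds, combine Theorem 2.3 with the classical i.i.d. lower bounds, which are $\Omega(\sqrt T)$ for classification and $\Omega(T^{1/3})$ for isotonic regression. These apply because i.i.d. fields are stationary. $\square$

## 5 Conclusion

Leave-one-out analysis does not require exchangeable data. When a stationary field is explored along a curved front, different rounds see translates of one configuration from different sides, and each leaves out a different point. This makes every problem with vanishing excess leave-one-out loss learnable in dimension two or more, whatever the dependence. The least number of configurations needed matches the number of lexicographic records up to a constant, which determines the noise-free rate. From dimension four on, noisy classification has the same rate as for independent data, up to a logarithmic factor.

**Open problem** We have not determined the exponent of noisy isotonic regression for $D\ge4$. Our bounds show that it tends to the random permutation exponent $1/3$ as $D$ grows. It also remains to find the optimal rates with noise when the comparator is chosen in hindsight on the visited sites.
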